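# Testing Multi-Step Mode Forecasts at the Parametric Rate When a Low-Dimensional State Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rationality tests for mean and median forecasts detect deviations of order $T^{-1/2}$. The test of Dimitriadis, Patton and Schmidt for one-step mode forecasts, which assumes three derivatives, reaches at best $T^{-2/7}$. We ask whether this handicap persists at longer horizons, and find that it can vanish. Suppose that the one-step predictive density depends on the past only through an observed $d$-dimensional state, that an earlier forecast has a density given this state, and that both densities have $s\ge2$ bounded, square-integrable derivatives. For $d<4s-5$, under stationarity, mixing and tail conditions, we construct a chi-squared test of mode rationality with power against deviations of order $T^{-1/2}$. It requires no symmetry or parametric form, and it extends to combinations of the mean, median and mode criteria. For independent observations and a bounded state, we determine the optimal detection rate in every dimension. With three derivatives it is $T^{-1/2}$ for $d\le7$, $T^{-10/(13+d)}$ for $7\le d\le13$, and $T^{-5/13}$ if $d\ge13$ or the state is unobserved. One step ahead, observing the state does not allow any test to improve on $T^{-2/7}$.

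**J.E.L. Codes:** C12, C14, C53

## 1 Introduction

Economic forecasts usually look several periods ahead, and many are meant as the most likely outcome. The inflation projections of central banks are a leading example (Knüppel and Schultefrankenfeld, 2012). A researcher evaluating such a projection sees more than the forecast and the realization: she also sees how the economy evolved in between. This paper asks what that intermediate information is worth when the forecast is a mode.

The mode admits neither a strictly consistent loss function nor a strict identification function, even among unimodal densities (Heinrich, 2014; Heinrich-Mertsching and Fissler, 2021). Dimitriadis, Patton and Schmidt (2019), henceforth DPS, nevertheless obtain a rationality test by smoothing with a shrinking bandwidth, building on the mode regression of Kemp and Santos Silva (2012). The price is a detection rate of about $T^{-2/7}$. Their confidence sets for the forecaster's measure of centrality therefore have less power near the mode than near the mean or median, an imbalance they regard as unavoidable. It matters because their main empirical finding is that the mode alone is not rejected. Their theory covers one-step forecasts and leaves longer horizons open.

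We show that mode forecasts can be easier to test two steps ahead than one step ahead. Suppose that an observed state summarizes what is known about the outcome one period before it is realized, as in a Markov model. A rational one-step forecast is a function of that state. An earlier forecast typically is not, because many histories lead to the same state. Its conditional density given the state then acts as a kernel whose bandwidth need not shrink, and this yields an exact moment condition for the mode.

Our statistic is a simple modification of that of DPS. They compare each forecast with its own realization. We also compare it with the realizations at other dates that had a similar state. With $s$ derivatives and a state of dimension $d<4s-5$, the resulting test converges at the parametric rate for stationary, geometrically mixing data satisfying Assumption 2.1. The same rate then holds across the whole mean–median–mode simplex.

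For independent observations we prove matching upper and lower bounds for every $d$ and every integer $s\ge2$. Table 1 gives the case $s=3$. The first two rows show that both the longer horizon and the observed state are needed for the parametric rate.

| Horizon | State | Detection rate |
|---|---|---|
| $1$ | observed | no faster than $T^{-2/7}$ |
| $\ge2$ | unobserved, or $d\ge13$ | $T^{-5/13}$ |
| $\ge2$ | observed, $7\le d\le13$ | $T^{-10/(13+d)}$ |
| $\ge2$ | observed, $d\le7$ | $T^{-1/2}$ |

**Table 1: Detection rates for mode rationality with three derivatives.** The first row is Proposition 4.3. The others are the minimax rates of Theorems 4.1 and 4.2, for independent observations and a bounded state under (A1) and (A2) below.

Our results are related to the finding that densities with a convolution structure can be estimated at the parametric rate; see Frees (1994), Schick and Wefelmeyer (2004) and Truquet (2016). Those papers rely on independent components or innovations, whereas we use only conditional independence and leave the conditional densities nonparametric. The closest idea appears in Aït-Sahalia, Fan and Jiang (2010). To test the Markov property, they estimate a two-step transition density through the Chapman–Kolmogorov equation, and the time-reversed transition density enters their expansion as it does ours. Their target is a whole function, estimated at a nonparametric rate. Lee (1993) obtains root-$T$ mode regression under local symmetry, and Galarza, Mercado Londoño and Lachos (2026) study multi-step mode forecasts in a parametric model. Patton and Timmermann (2012) use short-horizon forecasts to evaluate long-horizon mean forecasts.

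We also borrow techniques from semiparametric estimation. These are integration by parts as in Powell, Stock and Stoker (1989), the product form of the bias of series projections (Donald and Newey, 1994; Newey and Robins, 2018), and lower bounds by random perturbations (Bickel and Ritov, 1988; Robins et al., 2009).

Section 2 develops the test for the mode, and Section 3 extends it to general measures of central tendency. Section 4 derives the optimal rates, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Identifying and Evaluating Multi-Step Mode Forecasts

### 2.1 The Forecasting Environment

Let $(\mathcal F_t)$ be the forecaster's filtration, and fix a horizon $\tau\ge2$. We index variables by the target date. The outcome $Y_t$ is $\mathcal F_t$-measurable. The forecast $X_t$ and the instruments $\mathbf h_t\in\mathbb R^k$ are $\mathcal F_{t-\tau}$-measurable. The state $Z_t$ is $\mathcal F_{t-1}$-measurable and takes values in $\mathcal Z$, which is $\mathbb R^d$ or $[0,1]^d$. The process $W_t=(X_t,\mathbf h_t,Z_t,Y_t)$ is strictly stationary and is observed for $t=1,\dots,T$.

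Write $f_t$ for the density of $Y_t$ given $\mathcal F_{t-\tau}$. The null hypothesis is
$$\mathbb H_0:\quad X_t\text{ maximizes }f_t\quad\text{a.s. for all }t.$$
It implies that
$$\mu:=\mathbb E[\mathbf h_tf_t'(X_t)]=0.\tag{2.1}$$
Up to sign, $\mu$ is the quantity by which DPS measure departures from mode rationality. Like them, we test this necessary condition.

Fix an integer $s\ge2$ and a constant $M\ge1$. Let $\mathcal G$ be the class of $s$ times continuously differentiable functions $g(x|z)$ on $\mathbb R\times\mathcal Z$ whose partial derivatives of orders $0,\dots,s$ satisfy
$$\sup_x|\partial^\alpha g(x|z)|\le M,\qquad \|\partial^\alpha g(\cdot|z)\|_{L^2(\mathbb R)}\le M\qquad\text{for all }z.$$
A prime denotes the derivative in the first argument.

**Assumption 2.1.**

(A1) Given $\mathcal F_{t-1}$, the outcome $Y_t$ has density $p(\cdot|Z_t)$, where $p\in\mathcal G$.

(A2) $|\mathbf h_t|\le M$. Given $Z_t=z$, the forecast $X_t$ has a density $q(\cdot|z)\le M$, and each component of
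$$a(x|z):=\mathbb E[\mathbf h_t\mid X_t=x,Z_t=z]\,q(x|z)$$
has a version in $\mathcal G$.

(A3) The $\beta$-mixing coefficients of $(W_t)$ satisfy $\beta(j)\le Me^{-j/M}$, and $\mathbb E\exp(|Z_t|/M)\le M$.

Condition (A1) is the substantive addition to the framework of DPS, and the validity of our test depends on it. It restricts only the last step: the forecaster may hold private information about future states, and $(Z_t)$ need not be Markov. If one-step forecast errors are independent of the past, the final revision of the forecast can serve as a scalar state. Condition (A2) says that the state does not reveal the earlier forecast, and it is the condition that fails at horizon one. For a constant instrument it reads $q\in\mathcal G$. We do not require the state to have a density.

**Example 2.2.** (a) Let $Y_t=\rho Y_{t-1}+\xi_t$ be a stationary Gaussian autoregression with $0<|\rho|<1$. Take $Z_t=Y_{t-1}$, $X_t=\rho^\tau Y_{t-\tau}$ and $\mathbf h_t=(1,\arctan X_t)^\top$. Both $p$ and $q$ are Gaussian with linear mean and constant positive variance, and Assumption 2.1 holds for every $s$ with a suitable $M$.

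(b) Let $Y_t=U_t+V_t+\xi_t$, with all shocks independent. The news shocks $U_t$ and $V_t$ are standard normal and are learned at dates $t-2$ and $t-1$. The final shock has a possibly skewed density $f_\xi$ with $s$ continuous, bounded and square-integrable derivatives. Take $\tau=2$, $Z_t=U_t+V_t$, $\mathbf h_t=1$ and $X_t=U_t+x_0$ for a constant $x_0$. Then $p(y|z)=f_\xi(y-z)$, and $q(\cdot|z)$ is the $\mathcal N(x_0+z/2,1/2)$ density, so Assumption 2.1 holds.

### 2.2 A Moment Function Without a Bandwidth

Define $m(z)=\int a(x|z)p'(x|z)\,dx$ and
$$\psi_t=\mathbf h_t\,p'(X_t|Z_t)-a'(Y_t|Z_t)-m(Z_t).\tag{2.2}$$

**Proposition 2.3.** *Under (A1) and (A2), $\psi_t$ is bounded, and*
$$\mathbb E[\psi_t\mid\mathcal F_{t-\tau}]=\mathbf h_tf_t'(X_t),\qquad \mu=\mathbb E\psi_t=-\mathbb E\,a'(Y_t|Z_t).$$

To interpret the last identity, let $\mathbf h_t=1$ and suppose that $X_t$ given $Z_t$ is $\mathcal N(\bar x(Z_t),\sigma^2)$. With $\varphi$ the standard normal density,
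$$-a'(Y_t|Z_t)=\frac1{\sigma^2}\,\varphi'\!\left(\frac{\bar x(Z_t)-Y_t}{\sigma}\right).$$
Up to sign, this is the identification function of the generalized modal midpoint of DPS, evaluated at $\bar x(Z_t)$ with the fixed bandwidth $\sigma$. Its expectation is exactly zero when $X_t$ is the true mode. This does not contradict the non-identifiability of the mode, because $a$ and $p$ are unknown and must be estimated.

### 2.3 Rationality Tests for Multi-Step Mode Forecasts

Choose a kernel $K$ and a bandwidth $\delta$, and put $D(u)=\delta^{-2}K'(u/\delta)$. Partition $\mathbb R^d$ into a grid of half-open cubes of side $b$. Given $n$ observations, let $\Pi$ be the $n\times n$ orthogonal projection onto the vectors $(g(Z_i))_{i\le n}$, where $g$ is a polynomial of degree at most $s-1$ on each cube. Set
$$R_i=\mathbf h_i\sum_j\Pi_{ij}D(X_i-Y_j),\qquad \widetilde R_j=\sum_i\Pi_{ij}\mathbf h_iD(X_i-Y_j),$$
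$$\widehat\psi_i=R_i+\widetilde R_i-\sum_j\Pi_{ij}R_j.\tag{2.3}$$
The three terms in (2.3) estimate the three terms in (2.2). Since $\Pi$ is symmetric and preserves constants,
$$\frac1n\sum_i\widehat\psi_i=\frac1n\sum_{i,j}\Pi_{ij}\,\mathbf h_iD(X_i-Y_j).\tag{2.4}$$
Replacing $\Pi$ by the identity matrix gives the sample moment of DPS, up to sign.

For a time series, split the dates into residue classes modulo $L=\lceil(\log T)^2\rceil$ and compute (2.3) within each class. This produces one $\widehat\psi_t$ for every date. Define
$$\widehat\mu_T=\frac1T\sum_t\widehat\psi_t,\qquad \widehat\Omega_T=\frac1T\sum_{|t-u|<\tau}\widehat\psi_t\widehat\psi_u^\top,\qquad J_T=T\,\widehat\mu_T^\top\widehat\Omega_T^{-1}\widehat\mu_T,\tag{2.5}$$
with $J_T=\infty$ if $\widehat\Omega_T$ is not positive definite. The covariance estimator is of the type used by Hansen and Hodrick (1980). Its population counterpart is $\Omega_T=\sum_{|j|<\tau}\mathbb E[\psi_t\psi_{t-j}^\top]$.

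**Assumption 2.4.**

(A4) $K$ is an even Schwartz function with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\kappa$, where $\kappa\ge2$ is an integer. We write $\kappa_*=\min(\kappa,2s-1)$.

(A5) $\delta=T^{-e_1}$ and $b=T^{-e_2}$, where $e_1\kappa_*>\frac12$, $e_2(2s-1)>\frac12$ and $3e_1+de_2<1$.

These conditions can be met exactly when $d<4s-5$: take $\kappa\ge2s-1$ and $e_1=e_2$ slightly above $1/(4s-2)$. For $s=3$, the kernel $K(u)=(15-10u^2+u^4)\varphi(u)/8$ covers $d\le6$. The Gaussian kernel used by DPS covers $d\le2$.

To allow for local alternatives, we let the law of the process depend on $T$, with $s,d,k,\tau$ and $M$ fixed.

**Theorem 2.5.** *Suppose that Assumptions 2.1 and 2.4 hold.*

*(a) $T^{-1/2}\sum_t(\widehat\psi_t-\psi_t)\overset P\to0$ and $T^{-1}\sum_t|\widehat\psi_t-\psi_t|^2\overset P\to0$.*

*(b) If $\mathbb E[f_t'(X_t)^2]\to0$, $\sqrt T\mu\to c$, and $\Omega_T$ converges to a positive definite $\Omega$, then $J_T\overset d\to\chi^2_k(c^\top\Omega^{-1}c)$, a noncentral chi-squared distribution.*

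*(c) If $\sqrt T|\mu|\to\infty$, then $J_T\overset P\to\infty$.*

Under the null, $f_t'(X_t)=0$, so part (b) applies with $c=0$.

**Corollary 2.6.** *Under Assumptions 2.1 and 2.4 and $\mathbb H_0$, if $\Omega_T$ has a positive definite limit, then $J_T\overset d\to\chi^2_k$.*

The test thus uses standard critical values. In Example 2.2(b) with Gaussian shocks, it has nontrivial power against a forecast bias of order $T^{-1/2}$. The gain is asymptotic. If the state nearly reveals the forecast, the implicit bandwidth $\sigma$ of Section 2.2 is small, and a large sample may be needed before the faster rate pays off.

## 3 Evaluating Multi-Step Forecasts of Central Tendency

Following DPS, we now allow the forecaster to combine the three measures of centrality. For $\theta$ in the unit simplex $\Theta\subset\mathbb R^3$, let
$$Q_t(x;\theta)=\frac{\theta_1}2\int(x-y)^2f_t(y)\,dy+\theta_2\int|x-y|f_t(y)\,dy-\theta_3f_t(x).$$
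We call the forecast *$\theta$-rational* if it minimizes $Q_t(\cdot;\theta)$ almost surely. The vertices of $\Theta$ give the mean, median and mode, and fixed positive normalizing weights can be absorbed into $\theta$.

The term $-f_t(x)$ is the limit of the expected kernel loss of DPS as the bandwidth shrinks. They multiply that loss by $\delta^{3/2}$ to offset its slower convergence, so the functional attached to an interior $\theta$ changes with the sample size. Here no rescaling is needed, and each $\theta$ denotes one fixed criterion.

Define
$$\Psi_t(\theta)=\theta_1\mathbf h_t(X_t-Y_t)+\theta_2\mathbf h_t\operatorname{sgn}(X_t-Y_t)-\theta_3\psi_t.$$
By Proposition 2.3,
$$\mathbb E[\Psi_t(\theta)\mid\mathcal F_{t-\tau}]=\mathbf h_tQ_t'(X_t;\theta).\tag{3.1}$$
Let $\widehat\Psi_t(\theta)$ use $\widehat\psi_t$ in place of $\psi_t$, and let $S_T(\theta)$ be the statistic (2.5) computed from $\widehat\Psi_t(\theta)$. Put $\Sigma_T(\theta)=\sum_{|j|<\tau}\mathbb E[\Psi_t(\theta)\Psi_{t-j}(\theta)^\top]$.

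**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.4 hold and that $\mathbb E(X_t-Y_t)^4\le M$. Let $\theta_T$ be any sequence in $\Theta$, and put $c_T=\sqrt T\,\mathbb E[\mathbf h_tQ_t'(X_t;\theta_T)]$.*

*(a) If $\mathbb E[Q_t'(X_t;\theta_T)^2]\to0$, $c_T\to c$, and $\Sigma_T(\theta_T)$ converges to a positive definite $\Sigma$, then $S_T(\theta_T)\overset d\to\chi^2_k(c^\top\Sigma^{-1}c)$.*

*(b) If $|c_T|\to\infty$, then $S_T(\theta_T)\overset P\to\infty$.*

As in Stock and Wright (2000) and DPS, we obtain a confidence set by collecting the $\theta$ for which $S_T(\theta)$ does not exceed the $1-\alpha$ quantile of $\chi^2_k$. It covers any rationalizing $\theta_0$ with a nonsingular limiting covariance with probability tending to $1-\alpha$, whether or not $\theta_0$ is identified. By part (b), a weight whose moment condition fails by more than order $T^{-1/2}$ is excluded with probability tending to one. This holds at the mode vertex as it does elsewhere.

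## 4 Optimal Rates of Detection

We next ask how much the horizon and the state can help at best. In Theorems 4.1 and 4.2, the $W_t$ are independent and identically distributed and $\mathcal Z=[0,1]^d$. This describes a cross-section of respondents who are each interviewed again before the outcome is realized. It is a special case of Section 2, with
$$\mathcal F_t=\sigma(X_{u+\tau},\mathbf h_{u+\tau},Z_{u+1},Y_u:u\le t).$$
The lower bounds therefore also apply to the time-series model.

Define
$$d_*=\min(d,4s+1),\qquad \gamma(d)=\min\left\{\frac12,\ \frac{4s-2}{4s+1+d_*}\right\},\qquad \gamma(\infty)=\frac{2s-1}{4s+1}.$$

**Theorem 4.1.** *In this setting, assume (A1), (A2) and (A4) with $\kappa\ge2s-1$. Let $\widehat\mu$ be (2.4), computed on the full sample with $\delta=b=T^{-2/(4s+1+d_*)}$. Then*
$$\mathbb E|\widehat\mu-\mu|^2\le CT^{-2\gamma(d)},$$
*where $C$ depends only on $s,d,k,M$ and $K$. With $\Pi=I$ and $\delta=T^{-1/(4s+1)}$, the estimator does not use the state, and the bound holds with $\gamma(\infty)$ in place of $\gamma(d)$.*

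Write $\gamma$ for the relevant exponent. By Chebyshev's inequality, rejecting when $|\widehat\mu|>(C/\alpha)^{1/2}T^{-\gamma}$ gives a conservative test of level $\alpha$. Its power is at least $1-\alpha$ whenever $|\mu|$ is at least twice this threshold. The next theorem shows that the rates cannot be improved.

**Theorem 4.2.** *There is $M_0=M_0(s,d)$ such that for every $\epsilon>0$ there is $c>0$ with the following property. For every $T$ and every test based on $W_1,\dots,W_T$, there are laws $P_0$ and $P_1$ such that:*

*(i) both satisfy (A1) and (A2) with $M=M_0$ and $\mathbf h_t=1$, and have strictly log-concave $f_t$;*

*(ii) $\mathbb H_0$ holds under $P_0$, while $\mu\ge cT^{-\gamma(d)}$ under $P_1$;*

*(iii) the rejection probability under $P_1$ exceeds that under $P_0$ by at most $\epsilon$.*

*For tests that use only the pairs $(X_t,Y_t)$, the same holds with $\gamma(\infty)$ in place of $\gamma(d)$.*

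In this model the parametric rate is thus attainable if and only if the state is observed and $d\le4s-5$. Observing the state stops improving the rate at $d=4s+1$. Even a hidden state helps, however. Given the state, the forecast error is a difference of two independent variables, so its density has $2s$ derivatives.

The last result is a version of the classical lower bound for the mode (see Romano, 1988), stated for comparison.

**Proposition 4.3.** *For every $\epsilon>0$ there are $c>0$ and strictly log-concave densities $f_{\xi,T}$, satisfying the bounds of Example 2.2(b) uniformly in $T$, such that*
$$f_{\xi,T}'(0)\ge cT^{-(s-1)/(2s+1)}$$
*and the laws of $T$ independent draws from $f_{\xi,T}$ and from $\varphi$ are within $\epsilon$ in total variation.*

In Example 2.2(b), the one-step forecast $Z_t$ is rational when $f_\xi=\varphi$, and in general it has $\mu=f_\xi'(0)$. For $s=3$, no test of this forecast can therefore beat $T^{-2/7}$, even if all shocks are observed. In the same family of processes, the two-step forecast can be tested at rate $T^{-1/2}$.

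The proposition also shows that neither (A1) nor (A2) can be dropped. Let $Y_t=U_t+\xi_t$ and $X_t=U_t$, so that again $\mu=f_\xi'(0)$. The state $Z_t=U_t$ satisfies (A1) only, the state $Z_t=U_t+V_t$ satisfies (A2) only, and in both cases the slow lower bound applies at horizon two.

## 5 Conclusion

The slow rate of mode rationality tests is not an inevitable consequence of non-elicitability. It cannot be improved one step ahead. At longer horizons, however, a low-dimensional observed state that is sufficient for the outcome, and leaves the forecast smoothly dispersed, restores the parametric rate. Under these conditions the mean, median and mode interpretations of a forecast can be tested at a common rate. We have not studied data-driven tuning or finite-sample performance, and applications will need to justify the choice of state.

# Supplementary Material

Section S.1 proves the results of the paper, using two lemmas established in Section S.2. The constant $C$ may change from line to line. It depends only on $s,d,k,\tau,M,K$ and the fixed auxiliary functions below.

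We use three standard facts.

**(F1)** The joint law of $r$ blocks of $(W_t)$ that are at least $L$ periods apart is within $r\beta(L)$, in total variation, of the product of their laws (Yu, 1994).

**(F2)** If $A$ and $B$ are functions of $W_t$ and $W_{t-j}$, then $|\operatorname{Cov}(A,B)|\le C\beta(j)^{1/2}\|A\|_4\|B\|_4$ (Davydov, 1968).

**(F3)** The total variation distance between $P$ and $Q$ is at most $\frac12\chi^2(P,Q)^{1/2}$, where $1+\chi^2(P,Q)=\int(dP/dQ)^2dQ$. The last quantity is multiplicative over product laws.

## S.1 Proofs

**Proof of Proposition 2.3.** The bounds defining $\mathcal G$ and the Cauchy–Schwarz inequality show that $\psi_t$ is bounded. By (A1),
$$f_t(y)=\int p(y|z)\,\mathbb P(Z_t\in dz\mid\mathcal F_{t-\tau}).$$
Since $p'$ is bounded, we may differentiate under the integral to get $f_t'(X_t)=\mathbb E[p'(X_t|Z_t)\mid\mathcal F_{t-\tau}]$. The functions $a(\cdot|z)$, $p(\cdot|z)$ and their derivatives are square integrable, so integration by parts gives
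$$\mathbb E[-a'(Y_t|Z_t)\mid\mathcal F_{t-1}]=m(Z_t).$$
Hence $\mathbb E[\psi_t\mid\mathcal F_{t-1}]=\mathbf h_tp'(X_t|Z_t)$, and conditioning on $\mathcal F_{t-\tau}$ gives the first identity. By (A2), $\mathbb E[\mathbf h_tp'(X_t|Z_t)\mid Z_t]=m(Z_t)$. Therefore $\mu=\mathbb E\psi_t=\mathbb E\,m(Z_t)=-\mathbb E\,a'(Y_t|Z_t)$. ∎

**Proof of Theorem 2.5(a).** For large $T$, each residue class has $n\ge T/(2L)$ observations. The rank of its projection is at most $C$ times the number of occupied cubes. At most $C(b^{-1}\log T)^d$ cubes meet the ball $\{|z|\le M\log T\}$. By (A3) and Markov's inequality, the expected number of states outside this ball is at most $M$. The quantity $v$ of Lemma S.2 therefore satisfies
$$v^2\le CL(\log T)^d\,T^{3e_1+de_2-1}.$$
By (A5), $\delta+b+v=O(T^{-\epsilon})$ for some $\epsilon>0$.

By (F1), the observations in a class are within $T\beta(L)$ in total variation of an independent sample. This distance tends to zero faster than any power of $T$, while $|\widehat\psi_t|\le CT^2\delta^{-2}$. The second-moment bounds of Lemma S.2 thus hold in every class, up to an additive $O(T^{-2})$. Summing over classes with Minkowski's inequality gives
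$$\Big\{\mathbb E\Big|T^{-1/2}\sum_t(\widehat\psi_t-\psi_t)\Big|^2\Big\}^{1/2}\le C\big\{T^{1/2}(\delta^{\kappa_*}+b^{2s-1})+L^{1/2}T^{-\epsilon}\big\}+o(1),$$
which tends to zero by (A5). Lemma S.2(b) likewise gives $\mathbb E\,T^{-1}\sum_t|\widehat\psi_t-\psi_t|^2\to0$. ∎

**Proof of Theorem 2.5(b), (c) and Theorem 3.1.** Write $\Psi_t=\Psi_t(\theta_T)$. Theorem 2.5 is the case $\theta_T=(0,0,1)$, where $\Psi_t=-\psi_t$ is bounded and no moment condition on $X_t-Y_t$ is needed. In all cases $\mathbb E|\Psi_t|^4\le C$. By (F2), the autocovariances of $\Psi_t$ are dominated by a geometric sequence that does not depend on $T$. By Theorem 2.5(a) and Cauchy–Schwarz, replacing $\widehat\Psi_t$ by $\Psi_t$ changes both $T^{-1/2}\sum_t\widehat\Psi_t$ and the covariance estimator by $o_P(1)$.

*Divergence.* It follows that $T^{-1/2}\sum_t\widehat\Psi_t=c_T+O_P(1)$. The norm of the covariance estimator is at most $(2\tau-1)T^{-1}\sum_t|\widehat\Psi_t|^2=O_P(1)$. Hence $S_T(\theta_T)\overset P\to\infty$ if $|c_T|\to\infty$. From now on, assume the conditions of Theorem 3.1(a).

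*Covariance.* For $j\ge\tau$, the variable $\Psi_{t-j}$ is $\mathcal F_{t-\tau}$-measurable. By (3.1) and Cauchy–Schwarz,
$$\mathbb E[\Psi_t\Psi_{t-j}^\top]=\mathbb E[\mathbf h_tQ_t'(X_t;\theta_T)\Psi_{t-j}^\top]\to0.$$
Also $\mathbb E\Psi_t\to0$. Dominated convergence over the lags gives
$$n^{-1}\operatorname{Var}\Big(\sum_{t\le n}\Psi_t\Big)\to\Sigma\qquad\text{whenever }n=n_T\to\infty.\tag{S.1}$$

For fixed $j$, truncate an entry of $\Psi_t\Psi_{t-j}^\top$ at level $N$. The sample mean of the truncated variables has variance $O(N^2/T)$ by (F2), and the remainder has absolute mean at most $C/N$. Taking $N=T^{1/4}$ shows that the covariance estimator converges in probability to $\Sigma$.

*Normality.* Divide the dates into alternating long blocks of length $n=\lfloor T^{1/4}\rfloor$ and short blocks of length $L$. The short blocks and leftover dates contain $o(T)$ observations, so their sum has variance $o(T)$. By (F1), the $(1+o(1))T/n$ long blocks may be replaced by independent copies.

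Each centered long-block sum has fourth moment at most $Cn^4$. Lyapunov's condition holds because $(T/n)n^4/T^2\to0$. Together with (S.1), this gives $T^{-1/2}\sum_t\Psi_t\overset d\to\mathcal N(c,\Sigma)$. Slutsky's theorem completes the proof. ∎

**Proof of Theorem 4.1.** The $\psi_t$ are bounded and independent with mean $\mu$. Moreover, $\operatorname{rank}\Pi\le C\min(T,\delta^{-d})$. Lemma S.2(a) gives
$$\{\mathbb E|\widehat\mu-\mu|^2\}^{1/2}\le C\big\{T^{-1/2}+\delta^{2s-1}+T^{-1}\delta^{-3/2}\min(T,\delta^{-d})^{1/2}\big\}.$$
If $d\le4s+1$, the last term is at most $T^{-1}\delta^{-(d+3)/2}=\delta^{2s-1}$. If $d>4s+1$, then $\delta=T^{-1/(4s+1)}$, and it is at most $T^{-1/2}\delta^{-3/2}=\delta^{2s-1}$. Lemma S.2 also covers $\Pi=I$, for which the second calculation applies for every $d$. ∎

**Proof of Theorem 4.2.** In all the laws below, $Z$ is uniform on $[0,1]^d$, and $X$ and $Y$ are independent given $Z$. The predictive density $f_t$ is the density of $Y$ given $X$.

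*Step 1: a rational forecast.* Let $g$ be an even $C^\infty$ density that is positive on $(-1/10,1/10)$ and zero elsewhere. For $|x|\le1/10$, put
$$\zeta(x)=\operatorname{artanh}(2x)-x/2,\qquad r(x)=\tanh\zeta(x).$$
Then $r$ is odd and $|r|\le1/6$. Define
$$q_0(x|z)=g(x)\{1+3(2z_1-1)r(x)\},$$
$$p_0(y|z)=z_1\varphi(y-\tfrac12)+(1-z_1)\varphi(y+\tfrac12).$$
Both are smooth conditional densities that are affine in $z$. Under the resulting law $P_0$, the forecast has density $g$, and $\mathbb E[2Z_1-1\mid X=x]=r(x)$. The predictive density therefore satisfies, as a function of $y$,
$$f_0(y|x)\propto\varphi(y)\{\cosh(y/2)+r(x)\sinh(y/2)\}\propto\varphi(y)\cosh\{y/2+\zeta(x)\}.$$
Its logarithmic derivative is $-y+\frac12\tanh\{y/2+\zeta(x)\}$. This vanishes at $y=x$ and has derivative at most $-3/4$. Thus $f_0(\cdot|x)$ is strictly log-concave with mode $x$.

*Step 2: perturbations.* Choose $B\in C_c^\infty((0,1))$ with $\int B=0$ and $\int B'^2=1$. Choose $\Phi\in C_c^\infty((0,1)^d)$ orthogonal to all affine functions, with $\int\Phi^2=1$. For an integer $\ell\ge1$, for $0\le j<\ell$ and for $i\in\{0,\dots,\ell-1\}^d$, put
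$$A_j(x)=B'(20\ell x-j),\qquad B_j(y)=B(20\ell y-j),\qquad\Phi_i(z)=\Phi(\ell z-i).$$
Let $\Delta=\eta\ell^{-s}$ with $0<\eta\le1$. For signs $\lambda=(\lambda_{ij})$, let $P_\lambda$ have the conditional densities
$$q_\lambda=q_0+\Delta\sum_{i,j}\lambda_{ij}\Phi_i(z)A_j(x),\qquad p_\lambda=p_0+\Delta\sum_{i,j}\lambda_{ij}\Phi_i(z)B_j(y).$$
In their first argument, the perturbations integrate to zero and are supported in $[0,1/20]$, where $q_0$ and $p_0$ are bounded away from zero. Their derivatives up to order $s$ are bounded by $C\eta$. For small $\eta$, uniformly in $\ell$, the functions $q_\lambda$ and $p_\lambda$ are therefore densities in $\mathcal G$ for a fixed $M_0$.

Now integrate $q_\lambda p_\lambda$ over $z$. The terms linear in $\Delta$ vanish because $q_0$ and $p_0$ are affine in $z$. The density of $(X,Y)$ is thus
$$g(x)f_0(y|x)+\Delta^2\sum_{j,j'}\Gamma_{jj'}A_j(x)B_{j'}(y),\qquad\Gamma_{jj'}=\ell^{-d}\sum_i\lambda_{ij}\lambda_{ij'}.\tag{S.2}$$
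The density of $X$ is still $g$. The perturbation in (S.2) is supported in $[0,1/20]^2$. It and its first two derivatives in $y$ are bounded by $C\Delta^2\ell^2\le C\eta^2$, so strict log-concavity persists for small $\eta$.

The moment $\mu$ is the integral, along the diagonal $y=x$, of the $y$-derivative of (S.2). We have $\Gamma_{jj}=1$, and $\int A_jB_{j'}'$ equals one if $j=j'$ and zero otherwise. Hence, for every $\lambda$,
$$\mu(P_\lambda)=\Delta^2\ell=\eta^2\ell^{-(2s-1)}.\tag{S.3}$$

*Step 3: an observed state.* Let $\bar P$ be the average of $P_\lambda^{\otimes T}$ over uniform signs, and let $\Lambda_\lambda=dP_\lambda/dP_0$. For independent sign arrays $\lambda$ and $\tilde\lambda$,
$$1+\chi^2(\bar P,P_0^{\otimes T})=\mathbb E_{\lambda,\tilde\lambda}\big(\mathbb E_{P_0}[\Lambda_\lambda\Lambda_{\tilde\lambda}]\big)^T.$$
By conditional independence, $\mathbb E_{P_0}[\Lambda_\lambda\Lambda_{\tilde\lambda}]=\int(1+u_1)(1+u_2)\,dz$, where
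$$u_1(z)=\int\frac{(q_\lambda-q_0)(q_{\tilde\lambda}-q_0)}{q_0}\,dx$$
and $u_2$ is defined in the same way from $p$. Put $u=u_1+u_2$ and $\omega_{ij}=\lambda_{ij}\tilde\lambda_{ij}$. The $\omega_{ij}$ are independent uniform signs. For $z$ in the $i$th cell,
$$u(z)=\frac{\Delta^2}{\ell}\sum_j\omega_{ij}w_j(z),\qquad w_j(z)=\ell\,\Phi_i(z)^2\int\Big(\frac{A_j^2}{q_0}+\frac{B_j^2}{p_0}\Big)\in[0,C].$$
Using $u_1u_2\le u^2/4$, the bound $1+x\le e^x$ and Cauchy–Schwarz, we obtain
$$1+\chi^2(\bar P,P_0^{\otimes T})\le\big(\mathbb E_\omega e^{2T\int u}\big)^{1/2}\big(\mathbb E_\omega e^{\frac T2\int u^2}\big)^{1/2}.\tag{S.4}$$

Take $\ell=\lceil T^{2/(4s+1+d_*)}\rceil$. Since $d_*\le d$ and $d_*\le4s+1$,
$$T^2\Delta^4\ell^{-d-1}\le\eta^4,\qquad T\Delta^4\ell^{-1}\le\eta^4.\tag{S.5}$$
A weighted sum $S$ of independent signs with variance $\sigma^2$ satisfies $\mathbb Ee^{tS}\le e^{t^2\sigma^2/2}$. Averaging this over a Gaussian $t$ gives
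$$\mathbb Ee^{xS^2}\le(1-2x\sigma^2)^{-1/2}\le e^{2x\sigma^2}\qquad\text{for }0\le x\sigma^2\le1/4.$$
The variable $\int u$ is a sum of $\ell^{d+1}$ signs with coefficients at most $C\Delta^2\ell^{-d-1}$. By (S.5), the first expectation in (S.4) is at most $e^{C\eta^4}$.

The second expectation factorizes over the $\ell^d$ cells, and $u(z)$ has variance at most $C\Delta^4/\ell$. By Jensen's inequality and (S.5), for small $\eta$ each factor is at most
$$\sup_z\mathbb E_\omega\exp\{\tfrac12T\ell^{-d}u(z)^2\}\le\exp(C\eta^4\ell^{-d}).$$
Therefore $\chi^2(\bar P,P_0^{\otimes T})\le e^{C\eta^4}-1$. For small $\eta$, (F3) shows that the rejection probability averaged over $\lambda$ exceeds that under $P_0$ by at most $\epsilon$. Some $P_\lambda$ then satisfies (iii). By (S.3), it has $\mu\ge cT^{-(4s-2)/(4s+1+d_*)}$. This proves the first claim when $d\ge4s-5$.

*Step 4: the parametric bound.* If $d<4s-5$, let $P_1$ keep $q_0$ and replace $p_0$ by $p_0(y|z)-\eta T^{-1/2}g'(y)$. For small $\eta$, this law satisfies (i), and
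$$\mu=-\eta T^{-1/2}\int gg''=\eta T^{-1/2}\int g'^2.$$
Since $\chi^2(P_1,P_0)\le C\eta^2/T$, (F3) gives (iii).

*Step 5: an unobserved state.* Return to Step 2 with $\ell=\lceil T^{1/(4s+1)}\rceil$. For uniform signs, $\mathbb E\Gamma_{jj'}^2=\ell^{-d}$ when $j\ne j'$. Some $\lambda$ therefore has $\sum_{j,j'}\Gamma_{jj'}^2\le\ell+\ell^{2-d}\le2\ell$. By (S.2), the chi-squared divergence between the laws of $(X,Y)$ under $P_\lambda$ and $P_0$ is at most
$$C\Delta^4\ell^{-2}\sum_{j,j'}\Gamma_{jj'}^2\le C\eta^4\ell^{-4s-1}\le C\eta^4/T.$$
Now (F3) gives (iii) for small $\eta$, and (S.3) gives $\mu\ge cT^{-\gamma(\infty)}$. ∎

**Proof of Proposition 4.3.** Let $H$ be smooth, odd and supported in $[-1,1]$, with $H'(0)=1$. Put $\delta=T^{-1/(2s+1)}$ and $f_{\xi,T}(x)=\varphi(x)+\eta\delta^sH(x/\delta)$. The perturbation integrates to zero, and its derivatives up to order $s\ge2$ are bounded by $C\eta$. For small $\eta$, $f_{\xi,T}$ is thus a strictly log-concave density with the required bounds. We have $f_{\xi,T}'(0)=\eta\delta^{s-1}$ and $\chi^2(f_{\xi,T},\varphi)\le C\eta^2\delta^{2s+1}=C\eta^2/T$. The claim follows from (F3). ∎

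## S.2 Technical Lemmas and Their Proofs

In this section (A1), (A2) and (A4) hold, and $0<\delta,b\le1$. The matrix $\Pi$ may be any orthogonal projection, determined by $Z_1,\dots,Z_n$, whose range contains the piecewise polynomials of Section 2.3. In particular, $\Pi=I$ is allowed. We argue component by component, and so take $k=1$.

Write $a_i=a(\cdot|Z_i)$, $p_i=p(\cdot|Z_i)$ and $m_i=m(Z_i)$. Regard $a=(a_i)$ and $p=(p_i)$ as elements of $L^2(\mathbb R)^n$, with inner product
$$\langle f,g\rangle_n=\frac1n\sum_i\int f_ig_i.$$
Acting on the index $i$, the matrix $\Pi$ is an orthogonal projection of this space. Let $\mathsf K$ denote convolution of each coordinate with $\delta^{-1}K(\cdot/\delta)$. This operator is self-adjoint, has norm at most $\|K\|_1$, and commutes with $\Pi$.

**Lemma S.1.** *For all values of $Z_1,\dots,Z_n$:*

*(a) $\|\Pi\mathsf Ka'-a'\|_n+\|\Pi\mathsf Kp'-p'\|_n\le C(\delta+b)$;*

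*(b) $|\langle a,\Pi\mathsf Kp'\rangle_n-n^{-1}\sum_im_i|\le C(\delta^{\kappa_*}+b^{2s-1})$;*

*(c) $n^{-1}\sum_i\{m_i-(\Pi m)_i\}^2\le Cb^2$.*

**Proof.** In each occupied cube, expand in $z$ around one of its sample points. Use degree $s-1$ for $a$, and degree $s-2$ for $a'$ and $p'$. The projection fixes these Taylor polynomials. The integral form of the remainder and Minkowski's inequality give
$$\|(I-\Pi)a\|_n\le Cb^s,\qquad\|(I-\Pi)a'\|_n+\|(I-\Pi)p'\|_n\le Cb^{s-1}.\tag{S.6}$$

By (A4), the Fourier transform of $K$ satisfies $|\widehat K(\omega)-1|\le C|\omega|^r$ for $0\le r\le\kappa$. Taking $r=1$, Plancherel's theorem gives
$$\|(\mathsf K-I)p'\|_n\le C\delta\|p''\|_n\le C\delta,$$
and likewise for $a$. Part (a) follows from (S.6) and the identity $\Pi\mathsf K-I=\Pi(\mathsf K-I)-(I-\Pi)$.

For (b), note that $n^{-1}\sum_im_i=\langle a,p'\rangle_n$, and that
$$\langle a,\Pi\mathsf Kp'\rangle_n-\langle a,p'\rangle_n=\langle a,(\mathsf K-I)p'\rangle_n-\langle(I-\Pi)a,\mathsf K(I-\Pi)p'\rangle_n.$$
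By (S.6), the last term is at most $Cb^{2s-1}$ in absolute value. For the first term on the right,
$$\Big|\int a_i(\mathsf K-I)p_i'\Big|\le C\delta^{\kappa_*}\int|\omega|^{1+\kappa_*}|\widehat a_i||\widehat p_i|\,d\omega\le C\delta^{\kappa_*}.$$
The final step uses Cauchy–Schwarz, the inequality $1+\kappa_*\le2s$, and the $s$ square-integrable derivatives of each factor.

Finally, $z\mapsto a(\cdot|z)$ and $z\mapsto p'(\cdot|z)$ are bounded and Lipschitz as maps into $L^2(\mathbb R)$. Hence $m$ is Lipschitz, and approximating it by a constant on each cube gives (c). ∎

**Lemma S.2.** *Let $W_1,\dots,W_n$ be independent copies of $W_t$, and put $v^2=\mathbb E[\operatorname{rank}\Pi]/(n\delta^3)$. Then:*

*(a) $\big\{\mathbb E\big|n^{-1}\sum_i(\widehat\psi_i-\psi_i)\big|^2\big\}^{1/2}\le C\big\{\delta^{\kappa_*}+b^{2s-1}+n^{-1/2}(\delta+b+v)\big\}$;*

*(b) $\mathbb E\,n^{-1}\sum_i|\widehat\psi_i-\psi_i|^2\le C(\delta+b+v)^2$.*

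**Proof.** Let $\mathbb E_Z$ denote expectation given all the states. By (A1), the $2n$ random elements
$$(X_1,\mathbf h_1),\dots,(X_n,\mathbf h_n),Y_1,\dots,Y_n$$
are conditionally independent. This includes each forecast and its own outcome, so the terms with $i=j$ need no separate treatment. For $g\in L^2(\mathbb R)$,
$$\mathbb E_Z[\mathbf h_i^2g(X_i)^2]+\mathbb E_Z[g(Y_i)^2]\le C\|g\|_2^2.\tag{S.7}$$
Moreover, $\|D\|_2^2=\delta^{-3}\|K'\|_2^2$. Integration by parts gives
$$\mathbb E_ZD(x-Y_j)=\mathsf Kp_j'(x),\qquad\mathbb E_Z[\mathbf h_iD(X_i-y)]=-\mathsf Ka_i'(y).\tag{S.8}$$

(a) Put $c_{ij}=\int a_i\mathsf Kp_j'$. Define $G_{ij}$ by the Hoeffding decomposition
$$\mathbf h_iD(X_i-Y_j)=c_{ij}+\{\mathbf h_i\mathsf Kp_j'(X_i)-c_{ij}\}+\{-\mathsf Ka_i'(Y_j)-c_{ij}\}+G_{ij}.$$
Insert this into (2.4) and consider the four resulting sums.

The first sum is $\langle a,\Pi\mathsf Kp'\rangle_n$. By Lemma S.1(b), it differs from $n^{-1}\sum_im_i$ by at most $C(\delta^{\kappa_*}+b^{2s-1})$.

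The second sum is the conditionally centered version of $n^{-1}\sum_i\mathbf h_i(\Pi\mathsf Kp')_i(X_i)$. Its difference from
$$n^{-1}\sum_i\{\mathbf h_ip_i'(X_i)-m_i\}$$
is an average of conditionally independent centered variables. By (S.7) and Lemma S.1(a), this difference has second moment at most $Cn^{-1}(\delta+b)^2$. In the same way, the third sum differs from
$$n^{-1}\sum_j\{-a_j'(Y_j)-m_j\}$$
by a term with second moment at most $Cn^{-1}(\delta+b)^2$.

For the fourth sum, (S.8) shows that $G_{ij}$ has conditional mean zero given either $(X_i,\mathbf h_i)$ or $Y_j$. Terms with different ordered pairs $(i,j)$ are therefore conditionally uncorrelated. Also $\mathbb E_ZG_{ij}^2\le C\delta^{-3}$ by (S.7). Since $\sum_{i,j}\Pi_{ij}^2=\operatorname{rank}\Pi$,
$$\mathbb E\Big(\frac1n\sum_{i,j}\Pi_{ij}G_{ij}\Big)^2\le\frac{C\,\mathbb E[\operatorname{rank}\Pi]}{n^2\delta^3}=\frac{Cv^2}n.$$
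The three leading terms add up to $n^{-1}\sum_i\psi_i$, which proves (a).

(b) Write $R_i^0=\mathbf h_ip_i'(X_i)$. We have
$$R_i-\mathbf h_i(\Pi\mathsf Kp')_i(X_i)=\mathbf h_i\sum_j\Pi_{ij}\{D(X_i-Y_j)-\mathsf Kp_j'(X_i)\}.$$
Given the states and $(X_i,\mathbf h_i)$, the summands are independent and centered. The conditional second moment is thus at most $C\delta^{-3}\sum_j\Pi_{ij}^2$. Averaging over $i$, and using (S.7) and Lemma S.1(a), we get
$$\mathbb E\,\frac1n\sum_i(R_i-R_i^0)^2\le C(\delta+b+v)^2.\tag{S.9}$$
Exchanging the roles of forecasts and outcomes gives the same bound for $\widetilde R_j+a_j'(Y_j)$.

It remains to treat
$$\Pi R-m=\Pi(R-R^0)+\Pi(R^0-m)-(I-\Pi)m.$$
The first term is controlled by (S.9), because $\Pi$ is a contraction. The entries of $R^0-m$ are bounded, and they are independent and centered given the states. The second term therefore has expected mean square at most $C\,\mathbb E[\operatorname{rank}\Pi]/n\le Cv^2$. Lemma S.1(c) controls the third term. Comparing (2.3) with (2.2) proves (b). ∎
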